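# Min-degree constrained minimum spanning trees with relaxed degrees: complexity, formulation, and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Min-Degree Constrained Minimum Spanning Tree (*md*-MST) problem asks for a cheapest spanning tree in which every node $i$ is a leaf or has degree at least $d(i)$. When degrees are bounded from above, relaxing each bound by one unit makes the optimal cost attainable in polynomial time. We ask how much the lower bounds must be relaxed to come close to the optimal cost. The answer is a logarithmic factor that does not depend on the number of nodes.

Let $d=\max_i d(i)\ge3$ and $0<\varepsilon\le1$. For every feasible instance with arbitrary positive costs, we find in expected polynomial time a spanning tree of cost at most $1+\varepsilon$ times the optimum in which each nonleaf node $i$ has degree $\Omega(\varepsilon\, d(i)/\log d)$. For fixed $\varepsilon$ this is best possible up to a constant. Indeed, for every $\delta>0$ and every sufficiently large fixed common bound $d$, reaching nonleaf degrees $(1+\delta)d/\ln d$ on feasible instances is NP-hard, even if costs are ignored.

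*Keywords:* degree constrained spanning trees; bicriteria approximation; flow formulations; Lovász Local Lemma

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes, positive rational edge costs $c_{ij}$, and an integer $d(i)\in\{2,\dots,n\}$ at each node. The nonleaf nodes of a spanning tree are called *central*. The *md*-MST problem of Almeida et al. (2012) asks for a cheapest spanning tree in which every central node $i$ has degree at least $d(i)$. We denote its cost by OPT, with $\mathrm{OPT}=\infty$ for infeasible instances. We put $d=\max_i d(i)$ and assume $d\ge3$. A *$q$-tree* is a spanning tree whose central nodes all have degree at least $q$.

Almeida et al. (2012) remark that the problem is a kind of reverse of the Degree Constrained Minimum Spanning Tree problem, and that its complexity appears to be reversed too. The hardness of the latter problem is fragile. Fürer and Raghavachari (1994) minimize the maximum degree to within one unit. Singh and Lau (2015) attain the optimal cost while exceeding each bound by at most one. They also allow lower bounds, but these do not leave a node the alternative of being a leaf. This suggests the question studied here: *how much degree must be given up before a nearly optimal md-MST can be found in polynomial time?*

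We show that, for feasible instances and $0<\varepsilon\le1$, a randomized algorithm attains cost $(1+\varepsilon)\mathrm{OPT}$ with central degrees $\Omega(\varepsilon\,d(i)/\log d)$. No triangle inequality is needed. We also show that a loss of order $\log d$ cannot be avoided unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Earlier work on the problem has produced heuristics (Martins and de Souza, 2009) and exact methods (Akgün and Tansel, 2010; Martinez and da Cunha, 2014). We know of no earlier guarantee of the present kind, even for unit costs.

The closest result is due to Alon and Wormald (2010). Using the Local Lemma and Hall's theorem, they cover every $d$-regular graph by disjoint stars of size $\Omega(d/\log d)$. They ask whether connected graphs of minimum degree $d$ have $\Omega(d/\log d)$-trees. This is false (Albertson et al., 1990; Grosu, 2016), so connecting the stars is a real obstacle. Our problem is also related to the max-min degree arborescences of Bateni et al. (2009), which are directed, need not be spanning, and must end in prescribed sinks.

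Existing rounding methods for connected dominating sets (Censor-Hillel et al., 2014) and for spanning trees with packing constraints (Chekuri et al., 2009) lose factors that grow with the size of the instance. Much of our work goes into avoiding such a loss.

Section 2 proves the hardness result. Section 3 gives a linear relaxation and decomposes its solutions into small blocks. Section 4 proves a rounding theorem for hypergraphs, which is used in Section 5 to obtain the algorithm. Section 6 concludes. All implied constants are absolute.

## 2. The complexity of relaxing the degrees

We use a theorem of Chlebík and Chlebíková (2008). There are constants $C_0$ and $B_0$ such that, for every $B\ge B_0$, it is NP-hard to approximate the minimum dominating set within $\ln B-C_0\ln\ln B$ in graphs of maximum degree at most $B$.

**Theorem 1.** *For every $\delta>0$ and every sufficiently large fixed $d$, the following task is NP-hard: given a graph that has a $d$-tree, find a $q$-tree with $q=(1+\delta)d/\ln d$.*

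*Proof.* Put $B=\lfloor d/\ln d\rfloor$, and let $H$ have $N$ nodes and maximum degree at most $B$. For $k=1,\dots,N$, build a graph $G_k$ from three parts:

1. a clique on the nodes of $H$;
2. a copy $u'$ of each node $u$ of $H$, adjacent to $u$ and to the neighbors of $u$ in $H$;
3. $kd$ further nodes, each adjacent to the whole clique.

Every spanning tree of $G_k$ yields a dominating set of $H$, consisting of the nodes $u$ for which $u$ or $u'$ is central.

Let $k$ be the domination number of $H$, so that $N\le k(B+1)$. Then $G_k$ has a $d$-tree: join a minimum dominating set by a path, give each of its nodes $d$ of the further nodes, and attach all remaining nodes to it as leaves.

By counting degrees, a $q$-tree on $m$ nodes has at most $(m-2)/(q-1)$ central nodes (Almeida et al., 2012, Corollary 1). A $q$-tree of this $G_k$ therefore yields a dominating set of size at most
$$k\,\frac{d+2B+2}{q-1}=k\,\frac{(1+o(1))\ln d}{1+\delta}.$$
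For large $d$ this is below $k(\ln B-C_0\ln\ln B)$. It suffices to run the supposed algorithm on every $G_k$, stopping at its time bound, and keep the smallest dominating set found. □

Giving the missing edges a prohibitive cost shows that the same barrier holds on complete graphs, whatever constant factor is allowed on the cost.

## 3. A formulation for the *md*-MST problem

### 3.1. A directed flow formulation

Write $D_i=d(i)-1$. Fix a root $r$, replace each edge by two opposite arcs, and delete the arcs entering $r$. As in the multicommodity model of Almeida et al. (2012), $x_{ij}$ selects an arc and $k_i$ marks a central node.

We add variables $b_{ij}$ for selected arcs with a central head, and $h_{ijl}$ for selected pairs of arcs $(i,j),(j,l)$. Variables indexed by paths are also used by Bateni et al. (2009). All variables are nonnegative, and for each $t\ne r$ the vector $f^t$ must be a unit flow from $r$ to $t$.

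**Formulation $\mathrm{LP}_r$.** Minimize $\sum c_{ij}x_{ij}$ subject to the following constraints, for all values of the free indices:
$$\sum_i x_{ij}=1\quad(j\ne r), \tag{1}$$
$$b_{ij}\le x_{ij}\le k_i\le1,\qquad \sum_j x_{ij}\ge D_ik_i, \tag{2}$$
$$h_{ijl}\le b_{ij},\qquad \sum_l h_{ijl}\ge D_jb_{ij}, \tag{3}$$
$$\sum_j h_{ijl}\le k_i,\qquad \sum_i h_{ijl}\le x_{jl}, \tag{4}$$
$$f^t_{ij}\le b_{ij}\quad(j\ne t),\qquad f^t_{it}\le x_{it},\qquad \sum_j f^t_{ij}\le k_i. \tag{5}$$

A feasible tree, directed away from a central node $r$, gives a solution with $b_{ij}=x_{ij}k_j$, $h_{ijl}=x_{ij}x_{jl}$, and $f^t$ the tree path to $t$. So the instance is infeasible if every $\mathrm{LP}_r$ is. Otherwise, fix a root and a solution of least cost $z$. Then $z\le\mathrm{OPT}$.

For $P\subseteq V$ and $\theta\ge0$, let $x_\theta(P)$ be the sum of $x_{ij}$ over arcs with $j\in P$ and $c_{ij}>\theta$. Note that $\int_0^\infty x_\theta(V)\,d\theta=z$.

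### 3.2. Decomposition into blocks

A *star* consists of a *center* and a set of its neighbors, called *tips*. Its cost is the total cost of the edges from the center to the tips. A *block* $K$ consists of the following stars:

- One star whose center $v$ is called the *hub*. It has between $D_v$ and $2D_v-1$ tips, called *children*.
- For some children $u$, called *relays*, a star centered at $u$ with between $D_u/2$ and $D_u$ tips. Different relays have disjoint sets of tips.

Let $R(K)$ be the set of all tips in $K$, and $c(K)$ the total cost of its stars. Then $|R(K)|\le2d^2$, and a node is a tip of at most two stars of $K$.

Let $t\in P\subseteq V\setminus\{r\}$. A block *enters $(P,t)$ at level $\theta$* if its hub $v$ is outside $P$ and it has a child $u\in P$ with $c_{vu}\le\theta$ such that $u=t$ or $u$ is a relay.

**Proposition 1.** *Let $0<\delta\le1/10$. In time polynomial in the input size and $1/\delta$, one can generate blocks with weights $y_K\in(0,1]$ such that, with probability at least $1/2$, all of the following hold:*

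*(a) $\sum_{K:\,j\in R(K)}y_K\le3$ for every node $j$;*

*(b) $\sum_K y_Kc(K)\le9z$;*

*(c) for all $P,t,\theta$, the blocks entering $(P,t)$ at level $\theta$ have total weight at least $(1-\delta-x_\theta(P))/17$.*

*Proof.* Given numbers in $[0,1]$ whose sum is at least an integer $D$, systematic sampling draws exactly $D$ items with inclusion probabilities at most those numbers. By (2) and (3), we can therefore perform the following *trial* at any node $v$ with $k_v>0$. All draws are independent.

1. For each arc $(v,u)$, draw $\xi_u$ uniformly from $[0,1]$. Make $u$ a child if $\xi_u<x_{vu}/k_v$. Call it a *candidate* if $\xi_u<b_{vu}/(4k_v)$.
2. Draw $D_v$ neighbors $u$ of $v$ with inclusion probabilities at most $x_{vu}/k_v$, and make them children as well.
3. For each $u$ with $b_{vu}>0$, draw a set $Q_u$ of $D_u$ neighbors $l$ of $u$ with inclusion probabilities at most $h_{vul}/b_{vu}$. A candidate $u$ becomes a relay if at least half the nodes of $Q_u$ lie in no other candidate's set. Those nodes are its tips.
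4. Split the children into sets of between $D_v$ and $2D_v-1$ nodes. Each set, with its relays, forms a block with hub $v$.

Perform $M$ trials at each such $v$, and give each resulting block weight $k_v/M$.

In one trial, $j$ is a child with probability at most $2x_{vj}/k_v$. It is a tip of relay $u$ with probability at most $h_{vuj}/(4k_v)$. By (1) and (4), the sums in (a) and (b) have expectations at most $9/4$ and $9z/4$.

For (c), fix $P,t,\theta$ and a trial at $v\notin P$. Let $U$ be the set of $u\in P\setminus\{t\}$ joined to $v$ by an edge of cost at most $\theta$. Put $\alpha=\sum_{u\in U}f^t_{vu}/k_v$, so that $\alpha\le1$ by (5). Put $\beta=f^t_{vt}/k_v$ if $(v,t)$ is an arc of cost at most $\theta$, and $\beta=0$ otherwise.

*Mark* $u\in U$ if $\xi_u<f^t_{vu}/(4k_v)$. Marked nodes are candidates by (5). Condition on $u$ being marked. Another node is marked with probability at most $1/4$. By (4), each node of $Q_u$ lies in another candidate's set with probability at most $1/4$. By Markov's inequality, $u$ then fails to be a relay with probability at most $1/2$.

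Thus, with probability at least $f^t_{vu}/(16k_v)$, the node $u$ is a relay and is the only marked node. These events are disjoint. Also, $t$ is a child with probability at least $\beta$. The trial therefore gives an entering block with probability at least
$$\max(\alpha/16,\beta)\ge(\alpha+\beta)/17.$$
The sum of $k_v(\alpha+\beta)$ over $v\notin P$ is the amount of $f^t$ entering $P$ on arcs of cost at most $\theta$. Since $f^t\le x$, it is at least $1-x_\theta(P)$. So (c) holds in expectation with slack $\delta/17$, even if we count at most one block per trial.

There are at most $(|E|+1)n2^n$ distinct conditions in (c). There are at most $nM$ independent trials, and each contributes at most $2/M$ to the sums considered in (a) and (c). By Hoeffding's inequality, a suitable $M=O(n^2/\delta^2)$ ensures (a) and (c) with probability at least $3/4$. By Markov's inequality, (b) holds with probability at least $3/4$. □

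## 4. Connecting a hypergraph with low congestion

In this section, each hyperedge $e$ has at most $\Delta\ge2$ nodes, a weight $y_e\in[0,1]$, and a price $p_e\ge0$. It also *uses* at most $\Delta$ *resources*. Parallel hyperedges are allowed.

The weight of a resource is the total weight of the hyperedges using it. The weight of a cut is the total weight of the hyperedges meeting both sides. Put $Y=\sum_e y_ep_e$. "Polynomial" refers to the input size and $\Delta$.

**Theorem 2.** *Suppose that every cut has weight at least $1/20$ and every resource has weight at most $3$. In expected polynomial time one can select hyperedges that connect all nodes, use each resource $O(\log\Delta)$ times, and have total price $O(Y\log\Delta)$.*

A hyperedge may cross very many cuts, which prevents a direct use of the Local Lemma. We replace the cuts by sets of hyperedges, called *groups*, with little overlap. Selecting a hyperedge from every group need not connect the hypergraph, but it will greatly increase its connectivity.

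### 4.1. Meeting all groups

We use the algorithmic Local Lemma in the following form. Suppose that bad events are determined by independent variables, and that each shares variables with at most $\nu$ others and has probability at most $\sigma(1-\sigma)^\nu$, where $0<\sigma\le1/2$. Then the algorithm of Moser and Tardos (2010) avoids all of them, with at most one resampling per event in expectation. Moreover, an event sharing variables with at most $\nu$ bad events holds in the output with at most $(1-\sigma)^{-\nu}$ times its original probability (Haeupler et al., 2011, Theorem 2.2).

**Proposition 2.** *Let $\Gamma=3\Delta$, let $g$ be an integer with $4\le g\le\Gamma$, and put $s=\lceil100\ln\Gamma/\ln g\rceil$. Suppose that resources have weight at most $1$, groups have weight at least $g$, and each hyperedge lies in at most $2\Delta$ groups. In expected polynomial time one can select hyperedges that meet every group, use each resource at most $s$ times, and have total price at most $sY$.*

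*Proof.* Round the numbers $\Gamma y_e$ to adjacent integers by the method of Beck and Fiala (1981). At each step, the groups and resources with more than $\Gamma$ fractional variables are fewer than the fractional variables. Move in a direction that preserves their sums, with the sign chosen so that the price does not increase, until another variable becomes integral. In the end, every sum has changed by at most $\Gamma$.

Regard the resulting integers as numbers of copies. Every group has at least $m=(g-1)\Gamma$ copies, of which we designate exactly $m$. Every resource has at most $2\Gamma$ copies, and all copies together have price at most $\Gamma Y$.

Select each copy independently with probability $q=6\ln\Gamma/m\le1$. A group has no designated copy selected with probability at most $\Gamma^{-6}$. A resource is used at least $s$ times with probability at most
$$\binom{2\Gamma}{s}q^s\le\Big(\frac{6\Gamma q}{s}\Big)^s\le\Big(\frac{\ln g}{g-1}\Big)^s\le g^{-s/2}\le\Gamma^{-6}.$$

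Each of these bad events involves at most $\Gamma^2$ copies, and each copy occurs in at most $\Gamma$ events. Apply the Local Lemma with $\nu=\Gamma^3$ and $\sigma=2\Gamma^{-6}$, for which $(1-\sigma)^\nu\ge1/2$. Each copy appears in the output with probability at most $2q$. The expected price is therefore at most $2q\Gamma Y\le sY/2$. Repeat until the price is at most $sY$. □

### 4.2. Increasing the connectivity

The next proof adapts the density argument of Mader (1972) for finding highly connected subgraphs.

**Proposition 3.** *Suppose that every cut has weight at least $\lambda>0$. Let $a$ be a positive integer and put $\tau=\lambda/(128a^3)$. In polynomial time one can construct groups of weight at least $\tau$, with each hyperedge in at most $2\Delta$ groups, that have the following property. After contracting any set of hyperedges that meets all groups, every remaining cut has weight at least $a\lambda$.*

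*Proof.* In a working copy of the hypergraph, we repeatedly choose a node set $S$, create groups for it, and shrink it, until one node remains. Shrinking keeps all cut weights at least $\lambda$.

If the hyperedges containing some two nodes weigh at least $\tau$, they form a group and these two nodes form $S$. Assume from now on that there is no such pair.

*Choosing $S$.* Define
$$\mu(S)=\sum_e y_e\max(|e\cap S|-1,\,0).$$
Counting pairs gives
$$\mu(S)\le\tau|S|^2/2<\lambda|S|/4\qquad\text{if }1\le|S|\le4a. \tag{6}$$
We maintain a set $S$ with
$$|S|\ge4a,\qquad \mu(S)\ge\lambda|S|/2-a\lambda. \tag{7}$$
By (6), such a set has more than $4a$ nodes. Start with the set of all current nodes. Summing the cuts around single nodes gives $\mu(S)\ge\lambda|S|/2$, and (7) follows using (6).

For $u\in S$, let $w(u)$ be the weight of the hyperedges containing $u$ and another node of $S$. Deleting $u$ lowers $\mu(S)$ by $w(u)$, so the following rule preserves (7).

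*Rule 1.* If $w(u)\le\lambda/2$, delete $u$ from $S$.

Suppose Rule 1 does not apply. For each $u\in S$, assign every hyperedge counted in $w(u)$ to one of its other nodes in $S$, called a *partner* of $u$. Each partner receives weight less than $\tau$.

Lay out the partners of $u$ as consecutive segments of $[0,w(u))$, with lengths equal to their weights. A *seed* of $u$ is the set of partners found at the points
$$\omega+\frac{i\,w(u)}{4a},\qquad i=0,\dots,4a-1,$$
for some offset $\omega\in[0,w(u)/(4a))$. The spacing exceeds $\lambda/(8a)>\tau$, so every seed has $4a$ nodes. Each $u$ has at most $|S|+1$ distinct seeds. If the partners of $u$ outside a set $P$ weigh at most $\lambda/(8a)$, then some offset avoids them, and some seed lies in $P$.

*Rule 2.* Suppose that $S$ has a bipartition $(P,Q)$, with a seed on each side, such that the hyperedges meeting both sides weigh less than $a\lambda$. Replace $S$ by a side satisfying (7).

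Such a side exists, because the weight of these hyperedges equals $\mu(S)-\mu(P)-\mu(Q)$. The rule can be tested with one minimum cut computation for each pair of disjoint seeds. Apply both rules for as long as possible, recomputing partners after each change.

Put $B=16a^2$. We claim that every bipartition $(P,Q)$ of the final $S$ with $|P|,|Q|\ge B$ has crossing weight at least $a\lambda$. Suppose not, and take $B$ nodes of $P$. Since $m\le1+\binom m2$ for every integer $m\ge0$, the weights of the crossing hyperedges at these nodes sum to at most $a\lambda+\tau B^2/2$. At one of them, the weight is therefore at most
$$a\lambda/B+\tau B/2=\lambda/(8a).$$
This node has a seed in $P$. Likewise there is a seed in $Q$, so Rule 2 applies, a contradiction.

*Creating the groups.* For each $u\in S$, greedily collect partners of $u$ into $B$ disjoint classes, each of weight in $[\tau,2\tau)$. This is possible because $2\tau B<w(u)$. The hyperedges assigned to a class form a group. Now shrink $S$.

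In either kind of step, a hyperedge with $m\ge2$ nodes in $S$ joins at most $m$ groups, and its size falls by $m-1$. Other hyperedges join no group. So each hyperedge joins at most $2\Delta$ groups overall.

*The remaining cuts.* Select hyperedges meeting all groups, and consider a cut that none of them crosses. Let $S$ be the first shrunk set that this cut splits. At that time, each working node lies entirely on one side.

The set $S$ is not a pair, since the selected hyperedge of its group would cross the cut. Hence each $u\in S$ has $B$ distinct partners on its own side, one from each class. By the claim, the cut has weight at least $a\lambda$. □

### 4.3. Completing the connection

*Proof of Theorem 2.* Multiply all weights by $20\cdot2^{32}$. Split each hyperedge into constantly many parallel copies of weight at most $1/2$. Then split each resource into constantly many resources of weight at most $1$, by distributing its hyperedges greedily. This affects only the constants in the conclusion. Every cut now has weight at least $\lambda=2^{32}$.

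Put $\kappa=2^{4\Delta^2}$. While more than one node remains and $\lambda<2\Delta\kappa$, perform the following round:

1. Apply Proposition 3 with $a=\lfloor\lambda^{1/6}\rfloor$. The groups have weight at least $\sqrt\lambda/128\ge2\lambda^{1/4}$.
2. Apply Proposition 2 with $g=\min(3\Delta,\lceil\lambda^{1/4}\rceil)$.
3. Contract the selected hyperedges, and replace $\lambda$ by $a\lambda\ge\lambda^{9/8}$.

There are $O(\log\Delta)$ rounds. In round $i$, the number $s$ of Proposition 2 is $O(1+(8/9)^i\log\Delta)$. These numbers sum to $O(\log\Delta)$, so the selections respect both required bounds.

Suppose that more than one node remains. All cuts now have weight at least $2\Delta\kappa$. In particular, $\kappa$ is at most the number of hyperedges, so the steps below take polynomial time.

Replace each hyperedge $e$ by a path on its nodes. Each edge of the path has weight $y_e/\Delta$ and inherits the price and resources of $e$. In this multigraph, cuts weigh at least $2\kappa$, resources weigh at most $1$, and the weighted total price is at most $Y$.

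Let $\mathcal M_m$ be the matroid whose independent sets are unions of $m$ forests. We use standard facts on matroid union and intersection (Schrijver, 2003). By the Tutte–Nash-Williams theorem, the weights dominate $\kappa$ times a point of the spanning tree polytope. This multiple has coordinates at most $1$, so it lies in the base polytope of $\mathcal M_\kappa$. In particular, the bases are unions of $\kappa$ disjoint spanning trees.

The iterative relaxation of Király et al. (2012) gives a base of price at most $Y$ that uses each resource at most $2\Delta+1$ times. We recall the argument. Minimize the price over the base polytope with the resource constraints, fixing integral variables as they appear. Consider a vertex at which all $N$ remaining variables are fractional. Its tight rank constraints are spanned by a chain of at most $N/2$ sets. Hence at least $N/2$ resource constraints remain. One of them involves at most $2\Delta$ variables, and we drop it and continue.

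Say that two edges of this base *conflict* if they share a resource. Each edge conflicts with at most $2\Delta^2$ others, so the conflicting pairs can be split greedily into $4\Delta^2$ matchings. Process these matchings in turn.

Suppose that the current edge set is a disjoint union of $2m$ spanning trees. The vector equal to $1/2$ on this set lies in the base polytope of $\mathcal M_m$ and has sum at most $1$ on each pair of the next matching. Matroid intersection therefore finds $m$ disjoint spanning trees within the set that contain no such pair.

After all matchings are processed, one spanning tree remains. It has no conflicts and has price at most $Y$. Selecting its hyperedges completes the connection. □

## 5. The approximation algorithm

**Theorem 3.** *There are an absolute constant $\gamma>0$ and a randomized algorithm, with expected polynomial running time, that does the following. Given an md-MST instance and a rational $\varepsilon\in(0,1]$, it either correctly reports infeasibility or returns a spanning tree $T$ with*
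$$c(T)\le(1+\varepsilon)\,\mathrm{OPT},\qquad \deg_T(i)\ge\frac{\gamma\,\varepsilon\,d(i)}{\ln d}\quad\text{for every central node } i.$$

*Proof.* If $\varepsilon<1/d$, a minimum spanning tree suffices, provided $\gamma\le1$. So assume $\varepsilon\ge1/d$. Solve the relaxations of Section 3.1, and report infeasibility if none has a solution. Otherwise apply Proposition 1 with $\delta=\varepsilon/10$. Assume for now that (a)–(c) hold.

We build a list of stars and write $C$ for the set of their centers. To *open* a block is to add all its stars to the list.

In applications of Theorem 2, a block $K$ has weight $y_K$, price $c(K)$ and resources $R(K)$, and $\Delta=2d^2$. When no level is mentioned, $\theta$ is the largest edge cost. By (c), the blocks entering any $(P,t)$ then weigh at least $1/20$.

*Step 1: a connected dominating set.* Taking $P=V\setminus\{r\}$ shows that the blocks with hub $r$ weigh at least $1/20$. By (b), the cheapest of them costs $O(z)$. Open it.

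Next, represent each block by the hyperedge consisting of $r$ and the children of the block. Every cut of this hypergraph on $V$ weighs at least $1/20$. Open the blocks selected by Theorem 2. Every node other than $r$ is now a child in an open block.

Let $C_1$ be the current set of centers. Put $\pi(j)=j$ for $j\in C_1$. For $j\notin C_1$, let $\pi(j)$ be the hub of an open block having $j$ as a child.

Form a second hypergraph, on $C_1$. A block is represented by the image under $\pi$ of its hub, its relays, and its children in $C_1$. For $t\in X\subseteq C_1\setminus\{r\}$, every block entering $(\pi^{-1}(X),t)$ crosses the cut defined by $X$. So Theorem 2 applies again, and we open the blocks it selects.

Every node $j$ is equal or adjacent to $\pi(j)$. In an open block, the relays and the children in $C_1$ are centers adjacent to the hub. Hence $C$ is connected and dominating, even in the graph formed by the edges of the listed stars. The list costs $O(z\log d)$, and each node is a tip of $O(\log d)$ listed stars.

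*Step 2: lowering the cost.* For a connected dominating set $C$, let $\varphi(C)$ be the cost of a minimum spanning tree of $G[C]$ plus the cost of joining each other node to its nearest neighbor in $C$. After Step 1, $\varphi(C)=O(z\log d)$. We lower $\varphi$ by repeated sampling, in the spirit of Byrka et al. (2013). Adding centers keeps $C$ connected and dominating.

In one round, sample each block $K$ independently with probability $y_K/30$. From the stars of a sampled block, delete every tip that belongs to $R(K')$ for another sampled block $K'$. A star *survives* if it keeps at least half its tips. Add the surviving trimmed stars to the list, and let $C'$ be the new set of centers. Each node is a tip of at most two new stars, and the expected cost of the new stars is at most $z$.

To analyze the round, fix $\theta$ and let $G_\theta$ consist of the edges of cost at most $\theta$. Following Guha and Khuller (1998), we count *pieces*. Start with the components of $G_\theta[C]$. Add each node outside $C$ that has a $G_\theta$-neighbor in $C$ to the component of one such neighbor. Each remaining node is a piece by itself. If $N_\theta(C)$ is the number of pieces, then
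$$\varphi(C)=\int_0^\infty\big(N_\theta(C)-1\big)\,d\theta. \tag{8}$$

For each piece $P$ not containing $r$, choose $t_P\in P\cap C$, or let $t_P$ be its only node if $P\cap C=\emptyset$. Call $P$ *hit* if $G_\theta$ has an edge $vu$ with $v\in C'\setminus P$ and $u\in P$, where $u\in C'$ or $u=t_P$. We claim that
$$N_\theta(C')\le N_\theta(C)-\tfrac12\,(\text{number of hit pieces}). \tag{9}$$

To see this, form a graph $J$ on $V$ from $G_\theta[C]$, the edges used to add nodes to its components, and one witnessing edge for each hit piece. Each hit piece is joined to another piece, so the right side of (9) bounds the number of components of $J$. Every edge of $J$ has an end in $C'$, and every node outside $C'$ has degree at most one in $J$. Thus, in each component of $J$ with more than one node, the nodes of $C'$ are connected and dominate the rest. So $N_\theta(C')$ is at most the number of components of $J$, proving (9).

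We next show that
$$\Pr[P\text{ is hit}]\ge\frac{1-\delta-x_\theta(P)}{1020}. \tag{10}$$
We may assume that the right side is positive. By (c), there is a minimal family of blocks entering $(P,t_P)$ at level $\theta$ whose weight is at least $(1-\delta-x_\theta(P))/17$. By minimality, its weight is at most $2$.

Condition on a block $K$ of this family being sampled. Another member is sampled with probability at most $2/30$. By (a), each tip of $K$ is deleted with probability at most $3/30$, so each of its stars fails to survive with probability at most $6/30$. For $P$ to be hit, it suffices that at most two specified stars survive: that of the hub and, if needed, that of one relay.

Hence, with conditional probability at least $1-14/30>1/2$, the block $K$ is the only sampled member and $P$ is hit. Summing over these disjoint events gives (10).

Put $\rho=1/2040$. Sum (10) over the $N_\theta(C)-1$ pieces not containing $r$, apply (9), and integrate using (8). This gives
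$$\mathbb E\,\varphi(C')\le\varphi(C)-\rho\big((1-\delta)\varphi(C)-z\big).$$
The expected excess of $\varphi$ over $z/(1-\delta)$ therefore falls geometrically. Since $1/(1-\delta)\le1+\varepsilon/9$ and $\varepsilon\ge1/d$, after $O(\log d)$ rounds we have
$$\mathbb E\,\varphi(C)\le(1+\varepsilon/4)\,z. \tag{11}$$

*Step 3: enforcing the degrees.* For each $i\in C$, keep one listed star centered at $i$, and let $A_i$ be its set of tips. Then $|A_i|\ge D_i/4$. For a fixed $L=O(\log d)$, each node lies in at most $L$ of these sets, and the expected total cost of these stars is at most $Lz$.

Put $\eta=\varepsilon/(4L)$ and $s_i=\lfloor\eta|A_i|\rfloor$. Assign to $i$ a fraction $s_i/|A_i|\le\eta$ of each node of $A_i$. No node is assigned more than once in total. By integrality of bipartite assignment, we can find disjoint sets $A_i'\subseteq A_i$ with $|A_i'|=s_i$ at no greater cost. The arcs from each $i$ to $A_i'$ thus have expected total cost at most $\varepsilon z/4$.

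These arcs give every node in-degree at most one. Their cycles, including those of length two, are therefore directed and node-disjoint. Delete one arc from each cycle. The result is a forest in which each $i\in C$ has degree at least $s_i-1$. Each node outside $C$ is isolated or is a leaf attached to $C$.

Add edges of a minimum spanning tree of $G[C]$, without creating cycles, until all of $C$ is connected. Then join each remaining isolated node to its nearest neighbor in $C$. This gives a spanning tree $T$ whose central nodes all lie in $C$. A central node $i$ satisfies
$$\deg_T(i)\ge\max(2,\,s_i-1)\ge\frac{s_i+1}{2}\ge\frac{\eta D_i}{8}\ge\frac{\varepsilon\,d(i)}{64L}.$$
By (11), $\mathbb E\,c(T)\le(1+\varepsilon/2)z$. By Markov's inequality, $c(T)\le(1+\varepsilon)z$ with probability at least $\varepsilon/4$.

Including the generation of the blocks, a run succeeds with probability at least $\varepsilon/8$. Given (a)–(c), its expected time is polynomial. Stopping every run after a suitable polynomial number of steps therefore leaves success probability at least $\varepsilon/16\ge1/(16d)$. The degree bounds and the inequality $c(T)\le(1+\varepsilon)z$ can be checked, so we repeat until they hold. Since $z\le\mathrm{OPT}$, the theorem follows. □

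Using unit costs and $\varepsilon=1$, and trying every common bound $d$, we obtain the counterpart of the Fürer–Raghavachari theorem.

**Corollary 1.** *Let $d^*\ge2$ be the largest integer for which $G$ has a $d^*$-tree. An $\Omega(d^*/\log d^*)$-tree of $G$ can be found in expected polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order of magnitude cannot be improved.*

## 6. Conclusions

Upper bounds on the degrees of a spanning tree become tractable after a relaxation of one unit. For the *md*-MST problem with a large common bound $d$ and any fixed cost tolerance, the necessary and sufficient relaxation is a factor $\Theta(\log d)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The loss is already forced by domination. Connectivity and nearly optimal cost add only a constant factor to it.

Our constant $\gamma$ is very small, so Theorem 3 gives no useful degree guarantee for the small values of $d$ used in computational studies. We leave open whether the leading constant in Theorem 1 can be matched, and whether degrees $\Omega(d/\log d)$ can be obtained at cost at most OPT.
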